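\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Integral control on nonlinear spaces:\\ locking onto the wrong point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a vector space, a loop with integral action can only come to rest on its target. This paper asks whether the same holds, for every state-dependent bias and almost every initial condition, for the scalar-gain PID controller of Zhang, Ling and Sarlette on a compact connected Lie group. We answer for all Morse--Bott error potentials and all positive gains that give net damping. First, a bias can stabilize a critical point of the potential unless its Hessian has negative determinant or is a negative multiple of the identity. As a consequence, a potential free of such false locks exists on exactly eight groups, and $SO(3)$ is not one of them. Second, with the usual trace potential, gravity alone causes a false lock for every heavy enough three-dimensional pendulum with isotropic inertia whose target puts the center of mass above the pivot. Third, for a Morse potential with a single local minimum, one additional scalar controller state excludes false locks on every compact connected Lie group. It keeps almost global convergence when the gains dominate the bias gradient.
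\end{abstract}

\section{Introduction}

Integral action offers two guarantees. With a suitable tuning the loop settles, and if it settles then the error is zero. The first guarantee needs bounds on the plant. The second needs none, since an integrator cannot rest while its input is nonzero. It is what remains when the assumed bounds turn out to be wrong.

On a Lie group, integral control was defined in \cite{MB,ZSL}. The error is replaced by the gradient of a potential $\phi$, carried to the Lie algebra. On a compact group this gradient must also vanish at points other than the target, so the second guarantee can at best hold for almost all initial conditions, by instability of the other equilibria. A constant bias has no influence on that instability, because it only shifts the integrator state.

Zhang, Ling and Sarlette \cite{ZLS} let the bias depend on the configuration. They show that only the minima of $\phi$ are stable, provided the gains are large compared to the gradient of the bias. The robustness results of \cite{MMB} likewise rely on large enough gains. Thus on Lie groups both guarantees are proved together, under a bound on the uncertainty. We have not found the second one studied on its own. \emph{If nothing is known about the state-dependent bias, can the loop settle at a wrong point from a set of initial conditions of positive measure?} Borrowing a term from phase-locked loops, we call this a false lock.

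We answer for the second-order model and controller of \cite{ZLS}, on compact connected groups and with Morse--Bott potentials.\newline
$\bullet$ First, we determine which critical points a bias can stabilize. The criterion does not involve the gains. It implies that false locks can be excluded by the choice of $\phi$ on exactly eight groups:
\begin{equation}\label{eq:list}
S^1,\quad SU(2),\quad S^1\times S^1,\quad S^1\times SU(2),\quad U(2),\quad SU(2)\times SU(2),\quad SU(3),\quad Sp(2).
\end{equation}
$\bullet$ Second, we consider biases that derive from a potential energy. On a torus they never cause a false lock, if $\phi$ is Morse with a single local minimum. On $SO(3)$ some of them always do. With the usual trace potential, this already happens for gravity in the three-dimensional version of the pendulum example of \cite{ZLS}.\newline
$\bullet$ Third, starting from a Morse potential with a single local minimum, we restore the second guarantee on every compact connected group by adding one scalar state to the controller.\\

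Several ingredients have a history. The obstruction by the sign of a determinant is classical in integral control \cite{Morari} and in gyroscopic stabilization \cite{SSK}. The closest result to our local criterion is that of Udwadia \cite{Udwadia}, who stabilizes generic linear second-order systems with an even number of unstable modes by gyroscopic forces and indefinite damping. Our linearization has order three, with only one free coefficient, and the non-generic case accounts for six of the eight groups. The matrix factorization that we use is due to Sourour and Tang \cite{Sourour,ST}. The additional state adapts a potential that Wang and Tayebi \cite{WT} designed for hybrid attitude control. Finally, \cite{ZZG} constructs manipulators on vector spaces that no scalar-gain PID controller regulates globally. That failure is of another kind, since there the integrator admits no wrong equilibrium.

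Section \ref{sec:lock} gives the criterion and the classification. Section \ref{sec:cons} treats conservative biases and the pendulum. Section \ref{sec:fix} presents the modified controller.

\section{False locks}\label{sec:lock}

Let $G$ be a compact connected Lie group of dimension $n\geq1$. We fix any inner product on its Lie algebra and identify the latter with $\mathbb{R}^n$. All velocities, inputs and gradients are left-translated to the Lie algebra. The closed loop of \cite{ZLS} is
\begin{equation}\label{eq:loop}
\begin{aligned}
L_{g^{-1}}\dot g&=\xi\,, &\qquad \dot\xi&=b\,\xi+u_{PD}+k_Iu_I+u_B(g)\,,\\
\dot u_I&=u_{PD}\,, & u_{PD}&=-k_P\grad\phi(g)-k_D\,\xi\,.
\end{aligned}
\end{equation}
The \emph{bias} $u_B:G\to\mathbb{R}^n$ is an arbitrary smooth map. Throughout the paper the gains are fixed, subject only to
\[
k_P,\ k_I,\ k_D>0\,,\qquad d:=k_D-b>0\,.
\]
A \emph{potential} is a smooth function $\phi:G\to\mathbb{R}$ with a nondegenerate local minimum at the target. It is \emph{Morse--Bott} if its critical set is a disjoint union of closed submanifolds whose tangent spaces are the kernels of the Hessian. It is \emph{Morse} if all these submanifolds are points.\vspace{2mm}

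\noindent\textbf{Definition 1:} \emph{A bias causes a \emph{false lock} if the initial conditions for which $g(t)$ converges to a point other than the target form a set of positive measure. A controller, or its potential, is \emph{fail-safe} if no bias causes a false lock.}\vspace{2mm}

The equilibria of \eqref{eq:loop} are the points $(g_*,0,-u_B(g_*)/k_I)$ with $g_*$ critical for $\phi$. The pair $(\xi,u_I)$ obeys a linear system forced by a function of $g$, whose eigenvalues are the roots of
\[
q(s)=s^2+d\,s+k_Ik_D\,.
\]
This polynomial is Hurwitz, i.e.~its roots have negative real parts. Hence all solutions are bounded in forward time. Moreover, if $g(t)$ converges then the whole state converges, necessarily to an equilibrium.

Near a critical point write $g=g_*\exp x$. Let $H$ be the Hessian of $\phi$ and $B$ the Jacobian of $u_B$ with respect to $x$, at $x=0$. With $z$ the deviation of $u_I$, the linearization is
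\[
\ddot x=-d\,\dot x-k_PHx+Bx+k_Iz\,,\qquad \dot z=-k_PHx-k_D\dot x\,.
\]
Eliminating $z$ shows that its characteristic polynomial is $\det P(s)$, where
\begin{equation}\label{eq:P}
P(s)=s^3I+d\,s^2I+sM+K\,,\qquad M=k_Ik_DI+k_PH-B\,,\qquad K=k_Ik_PH\,.
\end{equation}
The bias can make $M$ any real matrix, and affects nothing else. In particular it can always destabilize the target. Indeed, for $B=\lambda I$ with $\lambda$ large, the symmetric matrix $P(s)$ is negative definite at $s=1$ and positive definite for large $s$. So no tuning gives convergence to the target for all biases, which is why Definition 1 only concerns solutions that settle.

We use two standard facts about an equilibrium of a smooth vector field.
\begin{itemize}
\item[(F1)] If the linearization has an eigenvalue with positive real part, then the initial conditions converging to the equilibrium have measure zero. This follows from the center-stable manifold theorem \cite[Thm.~III.7]{Shub}.
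\item[(F2)] Suppose that the equilibrium lies on a $j$-dimensional manifold of equilibria, that the eigenvalue $0$ has algebraic multiplicity $j$, and that all other eigenvalues have negative real part. Then the equilibrium is stable, and every solution starting close enough converges to a nearby equilibrium. This is the Lyapunov--Malkin theorem, see e.g.~\cite{PSZ}.
\end{itemize}

\subsection{Critical points that a bias can stabilize}

Call a critical point \emph{safe} if $\det H<0$ or if $H$ is a negative multiple of $I$. A safe point is nondegenerate, and its index (the number of negative eigenvalues of $H$) is odd or equal to $n$.\vspace{2mm}

\noindent\textbf{Proposition 1:} \emph{Consider \eqref{eq:loop} with a Morse--Bott potential, and a critical point $g_*$.}
\begin{itemize}
\item[(a)] \emph{If $g_*$ is safe, then for every bias the equilibrium at $g_*$ is unstable, and the initial conditions with $g(t)\to g_*$ have measure zero.}
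\item[(b)] \emph{Otherwise there is a matrix $B$ such that, for every bias with Jacobian $B$ at $g_*$, the equilibrium at $g_*$ is stable and all solutions starting close to it converge to nearby equilibria. It is exponentially stable if $\det H\neq0$. Such a bias can be chosen with arbitrarily small amplitude, and with support in any neighborhood of $g_*$.}
\end{itemize}
\emph{In particular, $\phi$ is fail-safe if and only if all its critical points except the target are safe.}\vspace{2mm}

\noindent\emph{Proof:} (a) By (F1) it suffices to find a root of $\det P$ with positive real part. If $\det H<0$, the monic polynomial $\det P$ is negative at $0$, so it has a positive root.

If $K=-\kappa I$ with $\kappa>0$, then $\det P$ is the product of the cubics $s^3+ds^2+\lambda s-\kappa$ over the eigenvalues $\lambda\in\mathbb{C}$ of $M$. Suppose that one of these cubics has no root with positive real part. Write its roots as $-\rho_je^{i\alpha_j}$, with $\rho_j>0$ and $|\alpha_j|\leq\pi/2$. Their product is $\kappa>0$, so $\alpha_1+\alpha_2+\alpha_3=\pm\pi$. If the sum is $\pi$, then all $\alpha_j$ lie in $[0,\pi/2]$ and they are not all zero. The sum of the roots then has nonzero imaginary part, whereas it equals $-d$. The case $-\pi$ is symmetric.\vspace{1mm}

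(b) We first prove the case of the factorization theorems of \cite{Sourour,ST} that we need.

\emph{Claim. Let $K$ be a real diagonal matrix of rank $\rho$, with $\det K\geq0$, which is not a negative multiple of $I$. Then $K$ is similar over $\mathbb{R}$ to a product $LU$, where $L$ is lower triangular with unit diagonal, and $U$ is upper triangular with $\rho$ positive and $n-\rho$ zero diagonal entries.}

We use induction on $n$. The claim is obvious if $K$ is a multiple of $I$, which includes $n=1$. Otherwise order the entries $\kappa_j$ of $K$ so that $\kappa_1\neq\kappa_2$. For any $t>0$ there is a real $2\times2$ matrix with upper left entry $t$, trace $\kappa_1+\kappa_2$ and determinant $\kappa_1\kappa_2$. It is similar to $\diag(\kappa_1,\kappa_2)$. Hence $K$ is similar to a matrix
\[
\begin{bmatrix}1&0\\ *&I\end{bmatrix}\begin{bmatrix}t&*\\0&K'\end{bmatrix},\qquad K'=\diag(\kappa_1\kappa_2/t,\,\kappa_3,\dots,\kappa_n)\,.
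\]
The Schur complement $K'$ has rank $\rho-1$ and determinant $\det K/t\geq0$. It is a negative multiple of $I$ for at most one value of $t$, which we avoid. By induction $T^{-1}K'T=L'U'$ for some $T$. Conjugating by $\diag(1,T)$ gives
$\left[\begin{smallmatrix}1&0\\ *&L'\end{smallmatrix}\right]\left[\begin{smallmatrix}t&*\\0&U'\end{smallmatrix}\right]$, which proves the claim.

The matrix $K$ of \eqref{eq:P} is symmetric, so the claim applies to it after diagonalization. Write $LU=(LD)(D^{-1}U)$ with $D=\diag(1,2,\dots,n)$, and undo the similarity. We obtain $K=FN$, where $F$ has eigenvalues $1,\dots,n$, while $N$ has $\rho$ positive and $n-\rho$ zero eigenvalues. For $\varepsilon>0$ choose $B$ such that
\[
M=\varepsilon^{-1}F+\varepsilon\,(dI-\varepsilon N)N\,.
\]
Then $P$ factors exactly:
\[
P(s)=\big(s^2I+s\,(dI-\varepsilon N)+\varepsilon^{-1}F\big)\,\big(sI+\varepsilon N\big)\,.
\]
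The first factor describes the system $\ddot y+(dI-\varepsilon N)\dot y+\varepsilon^{-1}Fy=0$. In a real basis where $F$ is diagonal, the energy $\Vert\dot y\Vert^2+\varepsilon^{-1}y^TFy$ has derivative $-2\dot y^T(dI-\varepsilon N)\dot y$. For small $\varepsilon$ this is at most $-d\Vert\dot y\Vert^2$. By LaSalle's principle the determinant of the first factor is then Hurwitz. The second factor contributes $\rho$ negative roots and $n-\rho$ zero roots. Since $\phi$ is Morse--Bott, the equilibria near $g_*$ form a manifold of dimension $n-\rho$. So (F2) applies, and the stability is exponential if $\rho=n$.

The Jacobian $B$ is realized by $u_B(g_*\exp x)=\chi(x/\delta)\,Bx$, extended by zero, where $\chi$ is a bump function equal to $1$ near $0$. Its amplitude and support shrink with $\delta$.

For the last statement, a point other than the target which is not safe gives a false lock by (b). If all such points are safe, then $\phi$ is Morse. It then has finitely many critical points and (a) applies to each. \hfill$\square$\\

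\emph{Nota Bene:} When $g_*$ is not the target, the bias just constructed vanishes around the target, so no local test there can reveal it. The false lock also survives any smooth adaptation law for the three gains that stops whenever $\xi=0$ and $\grad\phi=0$. Indeed, this bias has $u_B(g_*)=0$, so the right-hand side of \eqref{eq:loop} has zero derivative with respect to the gains at the equilibrium. The enlarged linearization is block triangular with three more zero eigenvalues. The manifold of equilibria gains three dimensions, and (F2) still applies.

\subsection{Groups that admit a fail-safe potential}

Whether all the unwanted critical points can be made safe is a question about the topology of $G$. Below, $Sp(2)\cong Spin(5)$ is the compact symplectic group of dimension $10$.\vspace{2mm}

\noindent\textbf{Proposition 2:} \emph{A compact connected Lie group of positive dimension admits a fail-safe Morse--Bott potential for \eqref{eq:loop} if and only if it is isomorphic to one of the eight groups \eqref{eq:list}. This holds for each choice of the gains and of the inner product. Except on $S^1$ and $SU(2)$, the potentials that are not fail-safe contain a $C^2$-open and dense set.}\vspace{2mm}

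\noindent\emph{Proof:} The facts quoted on the topology of Lie groups can be found in \cite{MT}.

\emph{Necessity.} By Proposition 1, a fail-safe Morse--Bott potential is Morse and has no critical point of even index $k$ with $0<k<n$. The Morse inequalities bound the $k$-th Betti number, over any field $\mathbb{F}$, by the number of critical points of index $k$. Therefore
\begin{equation}\label{eq:betti}
H_k(G;\mathbb{F})=0\qquad\text{for every field $\mathbb{F}$ and every even $k$ with }0<k<n\,.
\end{equation}
By Hopf's theorem, $H^*(G;\mathbb{Q})$ is an exterior algebra on generators of odd degree, whose number is the rank of $G$. With three or more generators, the product of two of them contradicts \eqref{eq:betti}. So the rank is $1$ or $2$. There are sixteen compact connected groups of such rank: the eight in \eqref{eq:list}, the exceptional group $G_2$, and
\[
SO(3),\quad S^1\times SO(3),\quad SU(2)\times SO(3),\quad SO(3)\times SO(3),\quad SO(4),\quad PSU(3),\quad SO(5)\,.
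\]
For these last seven, $n\geq3$ and $H_1(G;\mathbb{Z})=\pi_1(G)$ has an element of prime order $p$. The universal coefficient theorem gives $H_2(G;\mathbb{F}_p)\neq0$, against \eqref{eq:betti}. The group $G_2$ has dimension $14$, and its cohomology over $\mathbb{F}_2$ is $\mathbb{F}_2[x_3]/(x_3^4)\otimes\Lambda(x_5)$, where subscripts denote degrees. The class $x_3^2$ contradicts \eqref{eq:betti} for $k=6$.

\emph{Sufficiency.} The groups $S^1$ and $SU(2)$ are spheres of odd dimension, and we take a height function. The next four groups in \eqref{eq:list} are diffeomorphic to $S^j\times S^k$ with $j,k\in\{1,3\}$. On them, a sum of two height functions has four critical points, of indices $0,j,k,n$.

The groups $SU(3)$ and $Sp(2)$ are simply connected, with the integral homology of $S^3\times S^5$ and $S^3\times S^7$ respectively. By a theorem of Smale \cite[Thm.~6.1]{Smale}, a closed simply connected manifold of dimension at least $6$ with torsion-free homology carries a Morse function whose number of critical points of each index is the corresponding Betti number. This gives the indices $0,3,5,8$ and $0,3,7,10$.

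In all eight cases we thus have a Morse function with one minimum, one maximum, and otherwise only odd indices. A left translation puts the minimum at the target. Let $H$ be the Hessian at the maximum. We compose the function with a diffeomorphism which is the identity away from the maximum, fixes it, and has derivative $(-H)^{-1/2}$ there. The time-one flow of a cut-off linear vector field does this. The Hessian at the maximum becomes $-I$, and Proposition 1 shows that the resulting potential is fail-safe.

\emph{Genericity.} For $n\geq2$, the Morse potentials none of whose Hessians is a negative multiple of $I$ form an open and dense set. If one of them is fail-safe, then $G$ belongs to \eqref{eq:list} and the index $n$ of the maximum is odd. This leaves only $SU(2)$. \hfill$\square$

\section{Conservative bias}\label{sec:cons}

One may suspect that false locks need unphysical forces. We therefore consider \emph{conservative} biases, $u_B=\grad W$ for a smooth function $W:G\to\mathbb{R}$.

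\subsection{Tori and the rotation group}

\noindent\textbf{Proposition 3:} \emph{Consider the system \eqref{eq:loop}.}
\begin{itemize}
\item[(a)] \emph{If $G$ is a torus and $\phi$ is a Morse potential whose only local minimum is the target, then no conservative bias causes a false lock.}
\item[(b)] \emph{If $G=SO(3)$, then for every Morse--Bott potential some conservative bias causes a false lock.}
\end{itemize}

\noindent\emph{Proof:} Let $E_i$ be the left-invariant vector fields of an orthonormal basis $e_i$ of the Lie algebra. For $u_B=\grad W$ we have $B_{ij}=E_jE_iW(g_*)$, so
\begin{equation}\label{eq:skew}
B_{ij}-B_{ji}=u_B(g_*)\cdot[e_j,e_i]\,.
\end{equation}
(a) On a torus the brackets vanish, so $P(s)$ is symmetric for real $s$. At a critical point other than the target, its smallest eigenvalue is negative for $s=0$ and positive for large $s$. Hence $\det P$ has a positive root, and (F1) concludes.

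(b) By Propositions 1 and 2, some critical point $g_*$ other than the target is not safe. Near it take $W(g_*\exp x)=\tau\cdot x+\frac12x^TSx$, with $S$ symmetric. Then $u_B(g_*)=\tau$ and the symmetric part of $B$ is $S$. The three brackets $[e_j,e_i]$ with $i<j$ form a basis of $\mathfrak{so}(3)$. By \eqref{eq:skew}, the choice of $\tau$ thus gives $B$ any skew part. So the matrix of Proposition 1(b) can be realized. \hfill$\square$\\

In physical terms, the integrator balances the bias with a torque that is fixed in the body frame. On $SO(3)$ such a torque is not conservative, even if the force that it balances is.

\subsection{Example: three-dimensional pendulum}

For the planar pendulum of \cite{ZLS}, the only critical point besides the target is a nondegenerate maximum on $S^1$. It is safe, so no weight can cause a false lock there.

Now let a rigid body rotate freely about a pivot, with isotropic inertia about that point. Its attitude is $R\in SO(3)$, the target is $R=I$, and $\xi$ is the angular velocity in the body frame. Let the unit vector $\gamma_0$ point downwards in the inertial frame. Let the unit vector $a$ point from the pivot to the center of mass in the body frame. With $w>0$ the normalized weight, gravity is the conservative bias
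\begin{equation}\label{eq:grav}
u_B(R)=m\times R^T\gamma_0\,,\qquad m=w\,a\,.
\end{equation}
We use the potential $\phi(R)=\frac12\tr(I-R)$, as in \cite{ZSL}. Its critical points are the target and the half-turns, which form a surface of maxima.\vspace{2mm}

\noindent\textbf{Proposition 4:} \emph{Consider \eqref{eq:loop} with this potential and the bias \eqref{eq:grav}. Assume that the target puts the center of mass above the pivot, i.e.~$a\cdot\gamma_0<0$. Then for each choice of the gains and every large enough $w$, there is a nonempty open set of initial conditions from which the body comes to rest a half-turn away from the target.}\vspace{2mm}

\noindent\emph{Proof:} We first compute $\det P$ at a critical point $R_*$ of an arbitrary potential. Put $\gamma=R_*^T\gamma_0$ and $\mu=m\cdot\gamma$. For $R=R_*\exp x$ we have $R^T\gamma_0=\gamma+\gamma\times x+O(\Vert x\Vert^2)$, so
\[
Bx=m\times(\gamma\times x)=(\gamma m^T-\mu I)\,x\,.
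\]
Take an orthonormal eigenbasis $e_1,e_2,e_3$ of $k_PH$, with eigenvalues $h_1,h_2,h_3$. Define $c_j=m_j\gamma_j$ and
\[
f_h(s)=s\,q(s)+h\,(s+k_I)\,.
\]
Then $P=\diag(f_{h_1},f_{h_2},f_{h_3})+\mu sI-s\gamma m^T$. Suppose that $m_3=0$ and $\mu=c_1+c_2\neq0$. The third column of $P$ then has only its diagonal entry, and the upper left block has determinant $(f_{h_1}+sc_2)(f_{h_2}+sc_1)-s^2c_1c_2$. Since $f_h$ is affine in $h$, we get
\begin{equation}\label{eq:top}
\det P=(f_{h_3}+\mu s)\,(f_{h_1}f_{h_2}+\mu s\,f_\nu)\,,\qquad \nu=\frac{c_1h_1+c_2h_2}{\mu}\,.
\end{equation}

For a potential $\tr(A(I-R))$ with $A$ symmetric, the Hessian at a critical point is $H=\tr(AR_*)I-AR_*$. Here $A=I/2$. At the half-turn $R_*=2e_1e_1^T-I$ this gives $H=-e_1e_1^T$. So $h_1=-k_P$ and $h_2=h_3=0$, and we may choose $e_3$ orthogonal to $m$. Put $\alpha=-a\cdot\gamma_0>0$ and $\sigma=(e_1\cdot a)(e_1\cdot\gamma_0)$. Then
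\[
c_1=w\sigma\,,\qquad \mu=w\,(\alpha+2\sigma)\,,\qquad \nu=\frac{-k_P\,\sigma}{\alpha+2\sigma}\,.
\]
As the axis $e_1$ moves from $a$ to a direction orthogonal to $a$, the number $\sigma$ takes all values in $[-\alpha,0]$. Fix an axis with $\sigma<0$ so close to zero that $\alpha+2\sigma>0$ and
\[
f_\nu=s^3+ds^2+(k_Ik_D+\nu)\,s+k_I\nu
\]
is Hurwitz. This is possible since $\nu$ is then small and positive. The choice does not depend on $w$, and $\mu\to+\infty$ with $w$. Formula \eqref{eq:top} becomes
\[
\det P=s^2\,(q+\mu)\,Q\,,\qquad Q=q\,f_{h_1}+\mu f_\nu\,.
\]
The factor $q+\mu$ is Hurwitz. The five roots of $Q$ have sum $-2d$ and product $-\mu k_I\nu+O(1)$. As $\mu\to\infty$, three of them converge to the roots of $f_\nu$, whose sum is $-d$ and whose product is $-k_I\nu$. The other two are thus the roots of a real quadratic $s^2+(d+o(1))\,s+\mu\,(1+o(1))$. So $Q$ is Hurwitz for all large $w$. The double root at zero matches the two-dimensional manifold of half-turns, and (F2) concludes. \hfill$\square$\\

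\noindent\emph{Remark:} Gravity can also cause a false lock with a Morse potential. Take $A=\diag(1,2,3)$, with $b=0$, $k_P=k_I=1$ and $k_D=2$. The saddle $R_*=\diag(-1,1,-1)$ has $H=\diag(-1,-4,1)$. For $\gamma=(1,1,0)/\sqrt2$ and $m=\sqrt2\,(40,-20,0)$ we have $\mu=20$ and $\nu=2$, so \eqref{eq:top} reads
\[
\det P=(s^3+2s^2+23s+1)\,(s^6+4s^5+23s^4+33s^3+68s^2+38s+4)\,.
\]
The cubic is Hurwitz. So is the sextic, whose Routh array has the first column $1$, $4$, $14.75$, $17.1$, $26.7$, $34.4$, $4$ after rounding. The saddle is therefore exponentially stable. Neither here nor in Proposition 4 do we claim that the target is stable under the same weight.

\section{Fail-safe integral action with one more state}\label{sec:fix}

By \eqref{eq:P}, the eigenvalues of the linearization sum to $-nd$ whatever the bias. We now add a state that makes this sum positive at every wrong equilibrium.

Let $\phi$ be a Morse potential whose only local minimum is the target. Such functions exist on every closed connected manifold \cite{Morse}. At each of the finitely many other critical points the Hessian has a negative direction. So there is a smooth vector field $X$ on $G$ with
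\begin{equation}\label{eq:X}
\operatorname{Hess}\phi\,(X,X)\leq-2\qquad\text{at every critical point except the target.}
\end{equation}
Let $\Psi_\eta$ be its flow, and define on $G\times\mathbb{R}$
\[
\Phi(g,\eta)=\phi(\Psi_\eta(g))+\tfrac12\eta^2\,.
\]
On $SO(3)$ with a left-invariant $X$, this is the type of potential used in \cite{WT}, where $\eta$ undergoes jumps. Here the controller stays smooth. We keep \eqref{eq:loop}, but with
\begin{equation}\label{eq:fix}
u_{PD}=-k_P\grad_g\Phi(g,\eta)-k_D\,\xi\,,\qquad \dot\eta=-k_\eta\,\partial_\eta\Phi(g,\eta)\,,\qquad k_\eta>nd\,.
\end{equation}
The support of $X$ can be confined to small neighborhoods of the wrong critical points. Outside this support, the commands are those of the original controller and $\eta$ simply decays. Below, $B(g)$ is the Jacobian of $x\mapsto u_B(g\exp x)$ at $0$, and $\Vert B(g)\Vert$ is its operator norm.\vspace{2mm}

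\noindent\textbf{Proposition 5:} \emph{Let $G$ be any compact connected Lie group, $\phi$ a Morse potential whose only local minimum is the target, and $X$ a vector field satisfying \eqref{eq:X}.}
\begin{itemize}
\item[(a)] \emph{The controller \eqref{eq:fix} is fail-safe.}
\item[(b)] \emph{If moreover $k_I+b>0$ and the bias satisfies}
\begin{equation}\label{eq:gain}
\max_{g\in G}\Vert B(g)\Vert^2<4k_I^2\,(k_I+b)\,(d-k_I)\,,
\end{equation}
\emph{then almost every solution converges to the equilibrium at the target.}
\end{itemize}

\noindent\emph{Proof:} The map $(g,\eta)\mapsto(\Psi_\eta(g),\eta)$ is a diffeomorphism. So the critical points of $\Phi$ are the pairs $(g_*,0)$ with $g_*$ critical for $\phi$. The closed loop has exactly one equilibrium for each of them. At an equilibrium other than the target, \eqref{eq:X} gives $\partial_\eta^2\Phi\leq-1$. The trace of the linearization there is
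\[
-nd-k_\eta\,\partial_\eta^2\Phi\;\geq\;k_\eta-nd\;>\;0\,,
\]
for every bias. By (F1), the initial conditions converging to these equilibria have measure zero.

All solutions are bounded in forward time. Indeed $\partial_\eta\Phi=\eta+(X\phi)(\Psi_\eta(g))$ and the last term is bounded, so $\eta$ is bounded. Then $(\xi,u_I)$ obeys a stable linear system with bounded forcing, as in Section \ref{sec:lock}.

(a) It remains to show that the whole state converges to an equilibrium whenever $g(t)$ converges to some point $g_\infty$. The limit set of such a solution is compact, invariant and contained in $\{g=g_\infty\}$. Consider a solution inside it, defined for all $t\in\mathbb{R}$. It has $\xi=0$. Its component $\eta$ is a bounded solution of a scalar autonomous equation. Hence $\eta$ is monotone, and its limits $\eta_\pm$ as $t\to\pm\infty$ are zeros of $\partial_\eta\Phi(g_\infty,\cdot)$. Then $\dot u_I$ tends to $-k_P\grad_g\Phi(g_\infty,\eta_\pm)$, which must vanish because $u_I$ is bounded. Thus both points $(g_\infty,\eta_\pm)$ are critical for $\Phi$. It follows that $g_\infty$ is critical for $\phi$ and $\eta_\pm=0$, so $\eta\equiv0$ by monotonicity. Finally $\dot\xi=0$ determines $u_I$. The limit set is therefore a single equilibrium.

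(b) We use the Lyapunov function of \cite{ZLS}, with $\Phi$ in place of $\phi$. Put $v=k_I(u_I-\xi)+u_B(g)$ and $c=k_I(k_I+b)>0$. Then
\[
\dot\xi=-k_P\grad_g\Phi-(d-k_I)\,\xi+v\,,\qquad \dot v=-k_Iv-c\,\xi+B(g)\,\xi\,.
\]
The function $V=k_P\Phi+\frac12\Vert\xi\Vert^2+\frac1{2c}\Vert v\Vert^2$ satisfies
\[
\dot V=-k_Pk_\eta(\partial_\eta\Phi)^2-(d-k_I)\Vert\xi\Vert^2-\frac{k_I}{c}\Vert v\Vert^2+\frac1c\,v\cdot B(g)\xi\,.
\]
Under \eqref{eq:gain}, the last three terms form a negative definite quadratic form in $(\xi,v)$. By LaSalle's principle, every limit set lies in $\{\xi=v=0,\ \partial_\eta\Phi=0\}$. Invariance and the equation for $\dot\xi$ give $\grad_g\Phi=0$ there. Each limit set thus consists of equilibria. It is connected and the equilibria are finite in number, so every solution converges. By the first paragraph, the limit is almost always the target. \hfill$\square$\\

\noindent\emph{Remark:} Condition \eqref{eq:gain} holds once $k_I$ and $k_D-k_I$ are large, as in \cite{ZLS}, and it involves neither $X$ nor $k_\eta$. As an example, take the potential with $A=\diag(1,2,3)$ on $SO(3)$. Its three wrong critical points have the Hessians $\diag(-5,-2,-1)$, $\diag(-1,-4,1)$ and $\diag(1,2,-3)$. The left-invariant field with angular velocity $(0,2,2)$ gives the values $-12$, $-12$ and $-4$ in \eqref{eq:X}. So any $k_\eta>3d$ removes the false lock found at the end of Section \ref{sec:cons}, together with all others.

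\section{Concluding remarks}

On a vector space, integral action guarantees that a loop at rest is on target. For the PID controller \eqref{eq:loop} with a Morse--Bott potential, the almost-everywhere version of this guarantee can be had against all state-dependent biases on only eight compact connected groups. On $SO(3)$ with the usual potential, it already fails under gravity. One additional scalar state restores it on every compact connected group. The guarantee concerns settling only, and Proposition 5 does not exclude persistent oscillations when \eqref{eq:gain} is violated.

Three questions are left open. The first is the smallest bias gradient that causes a false lock at a given critical point. The second is the exact criterion for conservative biases on other nonabelian groups, where \eqref{eq:skew} in general restricts the skew part of $B$. The third is whether potentials more degenerate than Morse--Bott, or a general inertia and matrix gains, would change the list \eqref{eq:list}.

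\end{document}
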